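\documentclass[twocolumn,amsmath,amssymb,pra,nofootinbib]{revtex4}
\usepackage{theorem}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\qed}{\hfill$\square$}
\newenvironment{proof}{\noindent{\em Proof.\ }}{\qed\par\medskip}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\NB}{{\cal N}_B}
\newcommand{\NE}{{\cal N}_E}

\begin{document}

\title{A Short Proof of the Capacity Formula for Less Noisy Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Watanabe proved that the private and quantum capacities of a
finite-dimensional channel are equal if its complement has zero quantum
capacity, and that both equal the maximal coherent information of one
use if its complement has zero private capacity. We give a short proof
of these theorems. The single letter formula is obtained from the
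subadditivity of entropy and the vanishing of a derivative at a maximum,
without the comparison of relative entropies on which the existing
proofs rest. A separate argument with random permutations shows that,
for every finite-dimensional channel, the quantum capacity exceeds its
single letter value by at most the private capacity of the complement,
as conjectured by Hirche and Leditzky.
\end{abstract}

\maketitle

\section{Introduction}

The quantum and private capacities of a noisy quantum channel are given
by optimizations over arbitrarily many uses of the channel
\cite{lloyd,shor,devetak,cai}, and one use is in general not enough
\cite{divincenzo}. Degradable channels are the best known exception.
Their two capacities are equal and are given by a single letter formula
\cite{devetak-shor,smith}.

Watanabe \cite{watanabe} extended these results by adapting two
classical orderings of channels \cite{korner}. He called a channel
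{\em more capable} if its complement has zero quantum capacity, and
{\em less noisy} if its complement has zero private capacity. In finite
dimensions, he proved that the two capacities agree under the first
condition, and that the single letter formula holds under the second.
Less noisy channels that are not degradable have recently been found
\cite{zhu-wang-1,zhu-wang-2}.

The substantial part of his result is the single letter formula. Its
proof introduces a further ordering of channels, defined by the relative
entropy. One computes the derivative of a Holevo quantity to show that
less noisy implies this ordering, applies the ordering to an input state
and the product of its marginals, and converts the resulting relative
entropies back into coherent informations. Hirche, Rouz\'e, and Stilck
Fran\c{c}a \cite[Proposition 2.3]{hrf} generalized the first step. The
shortest version of the whole argument that we know is that of Smith and
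Wu \cite[Theorem III.3]{smith-wu}, who quote the first step and treat
all channel uses at once instead of by induction. The derivations in
\cite[Theorem 2.8]{hirche-leditzky} and \cite[Proposition 3.6]{hirche}
also go through the relative entropy ordering.

In this paper, we replace these three steps by one observation. Among
the inputs with given marginals, the product state maximizes both the
entropy of the receiver and the entropy of the environment. It is
therefore a stationary point of their difference, the coherent
information. For a less noisy channel this difference is concave, so the
stationary point is a maximum. No relative entropy appears, and no
formula for a derivative is needed.

Two ingredients have precedents. The equivalence of less noisy with
concavity is due to van Dijk \cite{dijk} for classical channels. Its
quantum version is in \cite[Proposition 3]{watanabe}, although it is not
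used there to prove the capacity formula. It is also known that tensor
products of stationary points are stationary, both for the output
entropy \cite{friedland} and for the coherent information
\cite{tehrani}. Recent capacity formulae for low-noise channels combine
this fact with relative entropy comparisons \cite{bhalerao,mao,das}. By
holding the marginals fixed, we obtain stationarity from subadditivity
alone, and we need no stationary point of the single channel.

We also give a second argument, which uses no differentiation. It
applies to every finite-dimensional channel, and it proves the
quantitative form of Watanabe's theorem that was conjectured by Hirche
and Leditzky \cite[Conjecture 2.9]{hirche-leditzky}.

Section \ref{section:preliminaries} fixes the notation and lists the
standard facts that we use, and Section \ref{section:main} states the
theorems. Sections \ref{subsection:properties}--\ref{subsection:less-noisy}
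contain the complete proof of Watanabe's two theorems, and Section
\ref{subsection:general} contains the second argument. Section
\ref{section:conclusion} concludes.

\section{Preliminaries}
\label{section:preliminaries}

As in \cite{watanabe}, all Hilbert spaces are finite-dimensional. An
isometry $V$ from ${\cal H}_A$ to ${\cal H}_B \otimes {\cal H}_E$
defines two channels
\[
\NB(\rho) = \Tr_E[V \rho V^*], \qquad \NE(\rho) = \Tr_B[V \rho V^*],
\]
each of which is the complement of the other. We take ${\cal H}_B$ and
${\cal H}_E$ to be the supports of $\NB(I)$ and $\NE(I)$, which changes
no entropy. Then $\NB^{\otimes n}$ and $\NE^{\otimes n}$ map positive
definite states to positive definite states.

Let $H(\rho) = -\Tr\, \rho \log \rho$ and
$I(X;Y) = H(X) + H(Y) - H(XY)$. The entropy $H$ is continuous, and it is
differentiable at every positive definite state, since the matrix
logarithm is analytic there. It is also subadditive \cite{nielsen}: a
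state $\omega$ with marginals $\omega_1,\ldots,\omega_n$ satisfies
\begin{equation}
H(\omega) \le \sum_i H(\omega_i)
 = H(\omega_1 \otimes \cdots \otimes \omega_n).
\label{eq:subadditivity}
\end{equation}
In Section \ref{subsection:general} only, we also use the fact that
discarding a part of $X$ or of $Y$ cannot increase $I(X;Y)$
\cite{nielsen}.

The coherent information of a state $\rho$ on ${\cal H}_A^{\otimes n}$
is
\[
I_c(\rho) = H(\NB^{\otimes n}(\rho)) - H(\NE^{\otimes n}(\rho)),
\]
where $n$ is determined by the argument. Put
\begin{align*}
Q^{(1)}(\NB^{\otimes n}) &= \max_\rho I_c(\rho), \\
C_p^{(1)}(\NB^{\otimes n}) &= \sup_{P_U,\{\rho^u\}}
  [ I(U;B^n) - I(U;E^n) ].
\end{align*}
Here $U$ is a random variable on a finite set, and the possibly mixed
state $\rho^u$ on ${\cal H}_A^{\otimes n}$ is sent when $U=u$. The
coding theorems \cite{lloyd,shor,devetak,cai} state that the quantum and
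private capacities are
\begin{align}
Q(\NB) &= \sup_{n \ge 1} \frac{1}{n} Q^{(1)}(\NB^{\otimes n}),
\label{eq:Q} \\
C_p(\NB) &= \sup_{n \ge 1} \frac{1}{n} C_p^{(1)}(\NB^{\otimes n}).
\label{eq:Cp}
\end{align}
These suprema equal the limits as $n \to \infty$, because product inputs
show that $Q^{(1)}$ and $C_p^{(1)}$ are superadditive. The same formulae
hold for $\NE$ with $B$ and $E$ exchanged, which turns $I_c$ into
$-I_c$.

\section{Main Statements}
\label{section:main}

We keep the terminology of \cite{watanabe}. Later papers often add the
word ``regularized'' to both names.

\begin{definition}
We call $\NB$ {\em more capable} if $Q(\NE) = 0$, and {\em less noisy}
if $C_p(\NE) = 0$.
\end{definition}

The first two theorems are Theorems 1 and 2 of \cite{watanabe}.

\begin{theorem}
\label{theorem:more-capable}
Every finite-dimensional more capable channel $\NB$ satisfies
\[
C_p(\NB) = Q(\NB).
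\]
\end{theorem}

\begin{theorem}
\label{theorem:less-noisy}
Every finite-dimensional less noisy channel $\NB$ satisfies
\[
C_p(\NB) = Q(\NB) = Q^{(1)}(\NB).
\]
\end{theorem}

Our simplification concerns Theorem \ref{theorem:less-noisy}. The proof
of Theorem \ref{theorem:more-capable} below is Watanabe's argument in
condensed form.

\begin{theorem}
\label{theorem:general}
Every finite-dimensional channel $\NB$ satisfies
\begin{align}
Q(\NB) &\le Q^{(1)}(\NB) + C_p(\NE), \label{eq:general-Q} \\
C_p(\NB) &\le Q^{(1)}(\NB) + C_p(\NE) + Q(\NE). \label{eq:general-Cp}
\end{align}
\end{theorem}

Since $Q^{(1)} \le C_p^{(1)}$, Theorem \ref{theorem:general} contains
both parts of \cite[Conjecture 2.9]{hirche-leditzky}, which to our
knowledge had not been proved. The bounds established in
\cite[Theorem 2.8]{hirche-leditzky} have, in place of $C_p(\NE)$, either
a regularized difference of relative entropies or the
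entanglement-assisted private information.

\section{Proof of Theorems}
\label{section:proof}

\subsection{Properties of the Coherent Information}
\label{subsection:properties}

Let $\bar{\rho} = \sum_u P_U(u) \rho^u$. Since $U$ is classical,
\[
I(U;B^n) = H(\NB^{\otimes n}(\bar{\rho}))
 - \sum_u P_U(u) H(\NB^{\otimes n}(\rho^u)).
\]
Subtracting the same expression for $E^n$ gives
\begin{equation}
I(U;B^n) - I(U;E^n) = I_c(\bar{\rho}) - \sum_u P_U(u) I_c(\rho^u).
\label{eq:gap}
\end{equation}
Apart from this identity, we need only the following proposition.

\begin{proposition}
\label{proposition:concave}
If $I_c$ is concave on the states of ${\cal H}_A^{\otimes n}$, then
every such state $\rho$, with marginals $\rho_1,\ldots,\rho_n$,
satisfies
\[
I_c(\rho) \le \sum_i I_c(\rho_i).
\]
\end{proposition}
\begin{proof}
By continuity, we may assume that $\rho$ is positive definite. Then
\[
\sigma_t = (1-t)\, \rho_1 \otimes \cdots \otimes \rho_n + t \rho
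\]
is a positive definite state for all $t$ in an open interval containing
$[0,1]$. On that interval the functions
\[
b(t) = H(\NB^{\otimes n}(\sigma_t)), \qquad
e(t) = H(\NE^{\otimes n}(\sigma_t))
\]
are differentiable. The two outputs have marginals $\NB(\rho_i)$ and
$\NE(\rho_i)$ for every $t$, and they are product states at $t=0$. By
Eq.~(\ref{eq:subadditivity}), both $b$ and $e$ are maximal at the
interior point $t=0$, so $b'(0) = e'(0) = 0$. The concave function
$I_c(\sigma_t) = b(t) - e(t)$ is thus stationary at $t=0$, and hence
maximal there. In particular,
$I_c(\rho) = I_c(\sigma_1) \le I_c(\sigma_0) = \sum_i I_c(\rho_i)$.
\end{proof}

\subsection{Proof of Theorem \ref{theorem:more-capable}}

A pure input produces a pure state on $B^n E^n$, so its coherent
information is zero. Hence Eq.~(\ref{eq:gap}) equals $I_c(\bar{\rho})$
when the ensemble is a spectral decomposition of $\bar{\rho}$. For an
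arbitrary ensemble it is at most $I_c(\bar{\rho}) + n Q(\NE)$, because
$-I_c(\rho^u) \le n Q(\NE)$ by Eq.~(\ref{eq:Q}) for $\NE$. Dividing by
$n$ and taking suprema, we obtain for every channel the known bounds
\cite{hrf,hirche-leditzky}
\begin{equation}
0 \le Q(\NB) \le C_p(\NB) \le Q(\NB) + Q(\NE).
\label{eq:sandwich}
\end{equation}
The theorem is the case $Q(\NE)=0$. \qed

\subsection{Proof of Theorem \ref{theorem:less-noisy}}
\label{subsection:less-noisy}

Since $C_p(\NE)=0$, Eq.~(\ref{eq:Cp}) for $\NE$ shows that
Eq.~(\ref{eq:gap}) is non-negative for every $n$ and every ensemble.
This says that $I_c$ is concave for every $n$. Proposition
\ref{proposition:concave} gives
$Q^{(1)}(\NB^{\otimes n}) \le n Q^{(1)}(\NB)$, and so
$Q(\NB) = Q^{(1)}(\NB)$ by Eq.~(\ref{eq:Q}). Finally,
Eq.~(\ref{eq:sandwich}) for $\NE$ gives $Q(\NE)=0$, so
$C_p(\NB) = Q(\NB)$ by Theorem \ref{theorem:more-capable}. \qed

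\subsection{Proof of Theorem \ref{theorem:general}}
\label{subsection:general}

When $C_p(\NE) > 0$, Eq.~(\ref{eq:gap}) gives concavity only up to an
additive error, and the stationarity argument no longer applies.
Instead, we remove the correlations between the channel uses by a random
permutation, which we regard as a message to the environment.

Permutations were used as messages by Wang and Hayashi
\cite{wang-hayashi} in communication assisted by a shared state. In that
setting it is known that averaging over them leaves only logarithmic
mutual information \cite{permutations}. We prove the form that we need
with the standard symmetric purification \cite{renner}. For our purpose
it could be replaced by the theorem of Baghali Khanian, Leung, and Smith
\cite{khanian} that permutation-invariant inputs asymptotically achieve
only $Q^{(1)}$ per use.

\begin{proposition}
\label{proposition:symmetric}
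Let $\omega$ be a state on ${\cal H}_K^{\otimes m} \otimes {\cal H}_L$
that is invariant under all permutations of the $m$ copies of $K$, and
let $d = \dim {\cal H}_K$. Then
\[
I(K^m;L) \le 2 d^2 \log(m+1).
\]
\end{proposition}
\begin{proof}
Fix orthonormal bases of ${\cal H}_K$ and ${\cal H}_L$, and let
$\{\ket{k}\}$ be the resulting product basis. The vector
$\ket{\varphi} = \sum_k \sqrt{\omega}\ket{k} \otimes \ket{k}$ purifies
$\omega$ with a second copy $\tilde{K}^m \tilde{L}$ of the system. A
permutation $W$ of the copies of $K$ commutes with $\sqrt{\omega}$ and
permutes the basis, so $W \otimes W$ fixes $\ket{\varphi}$. The marginal
on $K^m \tilde{K}^m$ is therefore supported on the symmetric subspace of
$({\cal H}_K \otimes {\cal H}_{\tilde{K}})^{\otimes m}$, whose dimension
is $\binom{m+d^2-1}{m} \le (m+1)^{d^2}$. Hence
\begin{align*}
I(K^m;L) &\le I(K^m \tilde{K}^m; L \tilde{L}) \\
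 &= 2 H(K^m \tilde{K}^m) \le 2 d^2 \log(m+1),
\end{align*}
as claimed.
\end{proof}

Now let $\rho$ be a state on ${\cal H}_A^{\otimes n}$ with marginals
$\rho_1,\ldots,\rho_n$. Arrange $mn$ channel inputs in $m$ rows and $n$
columns, and prepare a copy of $\rho$ in each row. Let $U$ consist of
$n$ independent, uniformly distributed permutations, one acting within
each column. Write $\rho^u$ for the permuted state and $\bar{\rho}$ for
the average.

Permuting the inputs only permutes the outputs, so
$I_c(\rho^u) = m I_c(\rho)$ for every $u$. By Eq.~(\ref{eq:gap}), and by
Eq.~(\ref{eq:Cp}) for $\NE$,
\begin{equation}
m I_c(\rho) - I_c(\bar{\rho}) \le mn\, C_p(\NE).
\label{eq:message}
\end{equation}

We next bound $I_c(\bar{\rho})$. The marginal of $\bar{\rho}$ on column
$i$ is $\rho_i^{\otimes m}$, so Eq.~(\ref{eq:subadditivity}) gives
\[
H(\NB^{\otimes mn}(\bar{\rho})) \le m \sum_i H(\NB(\rho_i)).
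\]
Let $F_i$ denote column $i$ of the output $\NE^{\otimes mn}(\bar{\rho})$,
and let $d = \dim {\cal H}_E$. The state of $F_1 \cdots F_i$ is
invariant under permutations within $F_i$. Proposition
\ref{proposition:symmetric} therefore gives
\begin{align*}
& H(\NE^{\otimes mn}(\bar{\rho})) \\
&\quad = \sum_{i} H(F_i) - \sum_{i \ge 2} I(F_i; F_1 \cdots F_{i-1}) \\
&\quad \ge m \sum_i H(\NE(\rho_i)) - 2 n d^2 \log(m+1).
\end{align*}
Thus $I_c(\bar{\rho}) \le m \sum_i I_c(\rho_i) + 2 n d^2 \log(m+1)$.
We insert this into Eq.~(\ref{eq:message}), divide by $m$, and let
$m \to \infty$ with $n$ fixed. The result is
\[
I_c(\rho) \le \sum_i I_c(\rho_i) + n\, C_p(\NE).
\]
Since $n$ and $\rho$ are arbitrary, Eq.~(\ref{eq:general-Q}) follows.
Combining it with Eq.~(\ref{eq:sandwich}) gives
Eq.~(\ref{eq:general-Cp}). \qed

\section{Conclusion}
\label{section:conclusion}

For finite-dimensional less noisy channels, the single letter formula
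follows from two facts. The coherent information is concave, and a
positive definite product state is stationary among the inputs with the
same marginals. For an arbitrary finite-dimensional channel, random
permutations turn any gain from correlated inputs into a private rate of
at least the same size for the complement.

Both arguments use the private information of the complement over
arbitrarily many uses. They do not make it easier to decide whether a
given channel is less noisy, and a numerical application of Theorem
\ref{theorem:general} requires a separate upper bound on $C_p(\NE)$.

\end{document}
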